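# Oracle inequalities with constant computational overhead at most budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model selection over a nested hierarchy when computation is limited to $T$ units. Agarwal, Bartlett and Duchi showed how to compete with an oracle that knows the best class and has budget $T/s$, where the overhead $s$ is of order $\log T$. We give an algorithm whose overhead is never of larger order and is usually constant. Suppose that doubling the budget shrinks the penalties by at most a constant factor. Then, for every distribution and every $L$, the overhead exceeds $L$ at only an $O(1/L)$ fraction of the budgets $2,4,8,\dots,T$. Its median over these budgets is therefore $O(1)$, and its mean is $O(\log\log T)$. We prove matching lower bounds for the fraction and for the mean. The method extends to fast rates, where it also removes a factor $\log T$ at every budget.

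## 1 Introduction

Consider a learner who has i.i.d. samples from an unknown distribution $P$ and a nonnegative loss $\ell$, and who wants a function of small risk $R(f)=\mathbb E[\ell(z,f)]$. Given classes $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$, the minimal risk $R_i^*=\inf_{f\in\mathcal F_i}R(f)$ improves with $i$ while estimation becomes harder. Complexity regularization resolves this conflict by fitting every class and minimizing a penalized empirical risk [3, 11].

Fitting every class is not possible when computation is the scarce resource. This setting was introduced by Agarwal, Duchi, Bartlett and Levrard [2] and developed by Agarwal, Bartlett and Duchi [1]. With budget $t$, class $i$ can be fitted to $n_i(t)$ samples and has penalty $\gamma_i(t)$. The main theorem of [1] gives a procedure with budget $T$ whose output satisfies, with probability at least $1-2\kappa_1e^{-m}$,

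$$
R(f)\le\min_i\left\{R_i^*+4\gamma_i\Big(\frac Ts\Big)+\kappa_2\sqrt{\frac{8(m+\log s)}{n_i(T/s)}}\right\},
\qquad s=\lceil\log_2(1+Bn_1(T))\rceil+2. \tag{1}
$$

Here $B$ bounds $R_1^*$, and $\kappa_1,\kappa_2$ are concentration constants. The procedure divides its budget equally among $s$ classes. It therefore pays the *overhead* $s$, typically of order $\log T$, for every distribution and at every budget. To our knowledge, (1) remains the best published bound for general nested hierarchies. Smaller overheads are known with more structure. For convex Lipschitz losses on Euclidean balls, for example, adapting to the radius has a doubly logarithmic price in gradient computations [5].

We show that no single distribution can make the logarithmic overhead necessary at many budgets. Our main result replaces $s$ at budget $T=2^p$ by a quantity $s_p=O(p)$ such that, under a mild doubling condition on the penalties,

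$$
\#\{p\le N: s_p>L\}\le \frac{CN}{L}\qquad\text{for all } N\ge1 \text{ and } L>0. \tag{2}
$$

Taking $L>CN$ recovers (1) up to constants. At the other end, taking $L=100C$ gives constant overhead at 99% of the dyadic budgets. We need no convexity and no condition on the sequence $R_i^*$.

The proof has two steps. First, if a class far up the hierarchy wins a penalized comparison, then many smaller classes can be discarded permanently. Long searches are therefore rare. Second, the algorithm learns from cheap runs how far it should search in expensive ones.

Several ingredients come from earlier work. The geometric grid of penalties and the upper confidence bounds are from [1]. An inflated penalty also appears in the selection rule of Lawrence et al. [7], and our comparisons for fast rates are in the spirit of Lepski [8]. Trading the number of runs against their length on a geometric scale is familiar from restart strategies [10], successive halving [6] and Hyperband [9]. Our rule for search lengths adapts the weighted-entropy method of Bubeck et al. [4] to delayed feedback.

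Section 2 contains the algorithm and the main theorem. Section 3 treats fast rates, and Section 4 shows that (2) is optimal. Three technical lemmas are proved in the appendices.

## 2 Model selection over nested hierarchies

### 2.1 Assumptions

Our first three assumptions are those of [1], with weak inequalities in place of strict ones. We choose units so that processing a sample costs at least one unit. This is the case $n_1(T)=O(T)$ of that paper.

**Assumption A.** The classes satisfy $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$, and $R_1^*\le B$ for a known $B>0$.

**Assumption B.** At cost at most $t$, an algorithm $\mathcal A$ draws $n_i(t)$ samples and returns a function $\mathcal A(i,t)\in\mathcal F_i$ together with its empirical risk $\widehat R$ on those samples. The known quantities $n_i(t)$ and $\gamma_i(t)\ge0$ satisfy:

(a) $t\ge n_1(t)\ge n_2(t)\ge\cdots$;

(b) $\gamma_i(t)$ is nondecreasing in $i$ and tends to infinity with $i$;

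(c) $\widehat R(\mathcal A(i,t))\le\inf_{f\in\mathcal F_i}\widehat R(f)+\gamma_i(t)$.

All penalties are read as $+\infty$ when $n_i(t)=0$. A finite hierarchy can be padded with such classes.

**Assumption C.** There are $\kappa_1,\kappa_2>0$ such that, for all $i$, $t$, $\epsilon>0$ and fixed $f\in\mathcal F_i$, each of the events

$$
|\widehat R(\mathcal A(i,t))-R(\mathcal A(i,t))|>\gamma_i(t)+\kappa_2\epsilon
\qquad\text{and}\qquad
|\widehat R(f)-R(f)|>\kappa_2\epsilon
$$

has probability at most $\kappa_1\exp(-4n_i(t)\epsilon^2)$.

We combine the two error terms as

$$
\bar\gamma_i(t,x)=2\gamma_i(t)+\kappa_2\sqrt{x/n_i(t)}.
$$

The penalty in (1) is then $2\bar\gamma_i(T/s,\,2m+2\log s)$. Our one additional assumption is needed for the count (2), but not for the worst-case guarantee.

**Assumption D.** There is $D\ge1$ such that $\bar\gamma_i(2t,x)\ge D^{-1}\min\{\bar\gamma_i(t,x),B\}$ for all $i$ and all $t,x\ge1$.

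### 2.2 Some illustrative examples

Suppose that $n_i(t)\le n_i(2t)\le2n_i(t)+1$, and that $\gamma_i(t)=\psi_i(n_i(t))$ with $n\psi_i(n)$ nondecreasing in $n$. Then Assumption D holds with $D=\max\{3,B/\kappa_2\}$. Indeed, if $n_i(t)\ge1$, doubling $t$ at most triples the sample size. If $n_i(t)=0$, then $\bar\gamma_i(2t,x)\ge\kappa_2$. This covers both examples that accompany (1) in [1].

**Example 1 (Nested balls).** For linear predictors in $\mathbb R^d$ of norm at most $r_i$, one has $n_i(t)=\lfloor t/d\rfloor$ and $\psi_i(n)\propto r_i/\sqrt n$.

**Example 2 (Increasing dimensions).** For linear predictors that use the first $d_i$ covariates, one has $n_i(t)=\lfloor t/d_i\rfloor$ and $\psi_i(n)\propto\sqrt{d_i/n}$.

### 2.3 The model selection algorithm

Fix $m>0$ and $\lambda\in(0,1]$, and put

$$
\rho=\sqrt{1+\lambda},\qquad \eta=\frac{\rho-1}{\rho^2},\qquad \tau_k=\frac B\lambda\,\rho^{1-k}\quad(k\ge0).
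$$

Note that $\eta\tau_0\le B\le\tau_1$. Let $c_0$ be the least power of two that is at least $2+\log_\rho(2+\tau_1/\kappa_2)$. For integers $r\ge0$, define

$$
m_r=m+\log c_0+3\log(r+2),\qquad e_r(i)=\bar\gamma_i(2^r,m_r),\qquad
\operatorname{lev}_r(i)=\#\{k\ge1:e_r(i)\le\tau_k\}.
$$

**The table.** For $1\le k\le\operatorname{lev}_r(1)$, let $j_{r,k}=\max\{i:e_r(i)\le\tau_k\}$. Also let $j_{r,0}=1$. To *train cell* $(r,k)$ is to compute, with $j=j_{r,k}$,

$$
f_{r,k}=\mathcal A(j,2^r),\qquad
U_{r,k}=\widehat R(f_{r,k})+\gamma_j(2^r)+\frac{\kappa_2}2\sqrt{\frac{m_r}{n_j(2^r)}}.
$$

Since $e_r(1)\ge\kappa_22^{-r}$, the number of cells in row $r$ is

$$
\operatorname{lev}_r(1)+1\le c_0(r+1). \tag{3}
$$

We fix the samples and the random seed of each cell once. This places the runs for all budgets on one probability space. Each run pays for every cell that it uses.

**Scanning a row.** We maintain a *frontier* $a_r$, below which classes have been discarded. Initially $a_0=1$. Let $l_r=\operatorname{lev}_r(a_r)$. A complete scan of row $r$ visits the cells $k=l_r,l_r-1,\dots,1$ in that order. Its *winner* $k_r$ is the first minimizer of $U_{r,k}+(\rho-1)\tau_k$. We then set

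$$
h_r=l_r-k_r+1,\qquad a_{r+1}=\min\{i\ge a_r:e_r(i)>\eta\tau_{k_r}\}. \tag{4}
$$

If $l_r=0$, we set $k_r=h_r=0$ and $a_{r+1}=a_r$. The symbols $a_r,l_r,k_r,h_r$ always refer to the sequence produced by complete scans of all rows.

A scan *with window* $H$ applies the same rule but stops after at most $\lfloor H\rfloor$ cells. It leaves the frontier unchanged if it visits none. When it starts from $a_r$ and $H\ge h_r$, it finds the same winner and new frontier as the complete scan.

**Choosing windows.** Fix $W=2^w$. Given $h_0,\dots,h_b$, we define windows $H_1^b,\dots,H_w^b$ for the next $w$ rows by recursion on $b$. For $1\le u\le w$, let

$$
\mu_{u,r}=\mathbf 1\{r\ge u\text{ and }h_r>H_u^{r-u}\}.
$$

This records whether the window chosen $u$ rows ahead of row $r$ was too short. Define

$$
y_u^b=2^{-u}\sum_{r\le b}\mu_{u,r},\qquad
\pi_u^b=\exp\big(u(y_u^b-\theta_b)\big),\qquad
H_u^b=W\sum_{v=u}^w2^{-v}\pi_v^b, \tag{5}
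$$

where $\theta_b$ is the unique number for which $\sum_u\pi_u^b=1$.

> **Algorithm 1** (budget $T=2^p$, $p\ge1$).
>
> 1. Let $N_p$ be the least power of two that is at least $p$. Set $W=2^w=c_0N_p$ and $b=p-w-3$. If $b<0$, output any member of $\mathcal F_1$.
> 2. Scan rows $0,\dots,b$ completely, and compute $H_1^b,\dots,H_w^b$.
> 3. For $u=1,\dots,w$, scan row $b+u$ from the current frontier with window $H_u^b+\frac14 2^{(w-u)/2}$.
> 4. Train the cells $(r,0)$ for $0\le r\le b+w$.
> 5. Output the function $f_p$ of a trained cell with the smallest value of $U$.

Other budgets are rounded down to a power of two. As in [1], we charge for the calls to $\mathcal A$ and not for bookkeeping.

### 2.4 Main result and some consequences

**Theorem 1.** *Under Assumptions A–C, Algorithm 1 costs at most $2^p$. There are random variables $s_p$ with $1\le s_p\le16c_0p$ such that, with probability at least $1-2\kappa_1e^{-m}$, simultaneously for all $T=2^p$,*

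$$
R(f_p)\le\inf_i\left\{R_i^*+(1+\lambda)\left(2\gamma_i\Big(\frac T{s_p}\Big)+\kappa_2\sqrt{\frac{m_p}{n_i(T/s_p)}}\right)\right\}. \tag{6}
$$

*If Assumption D also holds, there is a constant $C$, depending only on $\lambda$, $D$ and $B/\kappa_2$, such that for every realization of the data*

$$
\#\{p\le N:s_p>L\}\le\frac{CN}L\qquad\text{for all }N\ge1\text{ and }L>0. \tag{7}
$$

**Remarks.**

(a) Since $m_p=m+O(\log\log T)$, the confidence term in (6) has the same order as the one in (1). The first part of the theorem thus recovers (1), up to constants, when $s\asymp\log T$.

(b) By (7), the $k$th largest of $s_1,\dots,s_N$ is at most $CN/k$. The median overhead is therefore at most $2C$, the geometric mean is at most $eC$, and the arithmetic mean is at most $C(1+\log N)$. For (1), all three are of order $N$ in Examples 1 and 2.

If the approximation error decreases steadily, there are no exceptional budgets. Write $R_\infty^*=\inf_iR_i^*$ and $\alpha_i=R_i^*-R_\infty^*$.

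**Proposition 1.** *Let Assumptions A–D hold, and let $\bar\gamma_i(t,x)$ be nonincreasing in $t$. Suppose there is $\Lambda\ge1$ such that each $i$ has an index $i^+\ge i$ with*

$$
\alpha_{i^+}\le\alpha_i/2
\qquad\text{and}\qquad
\min\{\bar\gamma_{i^+}(t,x),B\}\le\Lambda\bar\gamma_i(t,x)\quad\text{for all }t,x\ge1.
$$

*Then, with probability at least $1-2\kappa_1e^{-m}$, both (6) and $s_p\le C'\log^2(2\Lambda)$ hold for all $p$. The constant $C'$ depends only on $\lambda$, $D$ and $B/\kappa_2$.*

The algorithm does not need to know $D$, $\Lambda$ or $R^*_\infty$.

**Corollary 1.** *Consider Example 2 with $d_i=i$, under Assumptions A–C. Suppose that $\alpha_i\asymp i^{-\beta}$ for an unknown $\beta>0$. With probability at least $1-2\kappa_1e^{-m}$,*

$$
R(f_p)-R_\infty^*=O\big(T^{-\beta/(2\beta+2)}\big)\qquad\text{as }T=2^p\to\infty.
$$

This is the order of the bound for an oracle that spends the whole budget on the best class. Inequality (1) gives $(T/\log T)^{-\beta/(2\beta+2)}$.

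### 2.5 Proofs

We use three lemmas. The first gives the guarantee of a complete scan.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-2\kappa_1e^{-m}$ on which every cell satisfies*

$$
R(f_{r,k})\le U_{r,k}\le R^*_{j_{r,k}}+e_r(j_{r,k}). \tag{8}
$$

*On $\mathcal E$, for every $r$ and every $i\ge a_r$ with $e_r(i)\le\tau_1$,*

$$
U_{r,k_r}+(\rho-1)\tau_{k_r}<R_i^*+\rho^2e_r(i). \tag{9}
$$

*Proof.* Fix a cell with class $j$ and $n_j(2^r)\ge1$, and apply Assumption C with $\epsilon=\frac12\sqrt{m_r/n_j(2^r)}$. Its first part gives the left inequality in (8). Its second part, applied to a risk minimizer in $\mathcal F_j$, gives the right inequality by Assumption B(c). If there is no minimizer, apply it to a $\delta$-minimizer and let $\delta\downarrow0$. By (3), the total failure probability is at most

$$
\sum_{r\ge0}c_0(r+1)\,2\kappa_1e^{-m_r}\le2\kappa_1e^{-m}\sum_{r\ge0}(r+2)^{-2}\le2\kappa_1e^{-m}.
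$$

For (9), let $k=\operatorname{lev}_r(i)$. Then $1\le k\le l_r$, $j_{r,k}\ge i$ and $\tau_k<\rho e_r(i)$. The choice of $k_r$, inequality (8) and nestedness give

$$
U_{r,k_r}+(\rho-1)\tau_{k_r}\le U_{r,k}+(\rho-1)\tau_k\le R_i^*+\rho\tau_k<R_i^*+\rho^2e_r(i).\qquad\square
$$

The second lemma shows that, on average over rows, the winner appears within a constant number of cells.

**Lemma 2.** *Let Assumption D hold, and put $c_1=1+\log_\rho(D/\eta)$. Then*

$$
h_{r+1}\le k_r-k_{r+1}+c_1\quad(r\ge0),
\qquad\text{and}\qquad
\sum_{r<N}h_r\le c_0+c_1N.
$$

*Proof.* We have $e_r(a_{r+1})>\eta\tau_{k_r}$. This follows from (4) if $l_r\ge1$, and from $\eta\tau_0\le\tau_1$ if $l_r=0$. Since $\eta\tau_{k_r}\le B$ and $m_{r+1}\ge m_r$, Assumption D gives $e_{r+1}(a_{r+1})\ge\eta\tau_{k_r}/D$. Hence $l_{r+1}\le k_r+\log_\rho(D/\eta)$, which proves the first claim. By (3), $h_0\le c_0-k_0$, and the second claim follows by telescoping. $\square$

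The third lemma, proved in Appendix A, bounds the number of short windows at all scales at once.

**Lemma 3.** *For any nonnegative sequence $(h_r)$, the rule (5) satisfies*

$$
\sum_{r<N}\mu_{u,r}\le2^u\Big(2+\frac3W\sum_{r<N}h_r\Big)\qquad\text{for all }N\ge1\text{ and }1\le u\le w.
$$

#### 2.5.1 Proof of Theorem 1

*Cost.* By (3), rows $0,\dots,b$ have at most $W$ cells each, so they cost at most $2W2^b$ in total. From (5),

$$
\sum_{u=1}^w2^uH_u^b=W\sum_{v=1}^w\pi_v^b\sum_{u=1}^v2^{u-v}\le2W.
$$

The remaining rows therefore cost at most

$$
2^b\sum_{u=1}^w2^u\Big(H_u^b+\tfrac142^{(w-u)/2}+1\Big)\le2^b(2W+W+2W).
$$

The total is at most $7W2^b<2^p$.

*Definition of $s_p$.* If $b<0$, put $s_p=8W$. Then $T/s_p<1$ and (6) is trivial. Otherwise let $u^*$ be the largest integer in $\{0,\dots,w\}$ such that

$$
h_{b+u}\le H_u^b+\tfrac142^{(w-u)/2}\qquad\text{for all }1\le u\le u^*, \tag{10}
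$$

and put $s_p=8W2^{-u^*}$. In both cases $8\le s_p\le16c_0p$.

*The oracle inequality.* Let $r=b+u^*$, so that $2^r=T/s_p$. By induction, the algorithm agrees with the complete scans through row $r$. It has therefore trained the winners of all these rows, as well as cell $(r,0)$. Work on $\mathcal E$, where $R(f_p)$ is at most the value of $U$ at any trained cell. Fix a class $i$. There are three cases.

- Suppose $i<a_r$. Then $a_{r'}\le i<a_{r'+1}$ for some $r'<r$. By (4), $e_{r'}(i)\le\eta\tau_{k_{r'}}\le\tau_1$. Since $\rho^2\eta=\rho-1$, inequality (9) gives $U_{r',k_{r'}}\le R_i^*$.
- Suppose $i\ge a_r$ and $e_r(i)\le\tau_1$. Then (9) gives $U_{r,k_r}\le R_i^*+(1+\lambda)e_r(i)$.
- Suppose $e_r(i)>\tau_1=B/\lambda$. Then $U_{r,0}\le B+e_r(1)\le(1+\lambda)e_r(i)$, and $R_i^*\ge0$.

In each case $R(f_p)\le R_i^*+(1+\lambda)e_r(i)$. Since $m_r\le m_p$, this proves (6).

*The count.* We may assume $L\ge8$, by taking $C\ge8$. Fix a power of two $N'$, and consider the $p$ with $N_p=N'$ and $b\ge0$. They share the value $W=c_0N'$ and have distinct values of $b$. Lemmas 2 and 3 give

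$$
\sum_{r<N'}\mu_{u,r}\le c_22^u,\qquad c_2=5+3c_1/c_0.
$$

Suppose $s_p>L$. Then $u^*<w$, and the index $u=u^*+1$ satisfies

$$
\mu_{u,b+u}=1,\qquad b+u<N',\qquad 2^u<16W/L.
$$

The number of such $p$ is thus at most

$$
\sum_{u:\,2^u<16W/L}c_22^u\le\frac{32c_0c_2N'}L.
$$

Summing over the powers of two $N'<2N$ gives at most $128c_0c_2N/L$.

Finally, $b<0$ implies $2^p<16c_0p$. The sum of $s_p$ over these $p$ is at most a constant $c_3$ that depends only on $c_0$. At most $c_3/L$ of them have $s_p>L$, and (7) follows. $\square$

#### 2.5.2 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Work on $\mathcal E$. We first bound $k_r-k_{r+1}$. Write $\tau=\tau_{k_r}$. If $\tau\ge B/(2\Lambda)$, then $k_r\le1+\log_\rho(2\Lambda/\lambda)$, which is a sufficient bound.

Otherwise $k_r\ge1$. Let $j=j_{r,k_r}\ge a_r$. We have $e_r(j^+)\le\Lambda\tau<B$, so (8) and (9) give $R_j^*\le R_{j^+}^*+2\Lambda\tau$. Hence $\alpha_j\le4\Lambda\tau$. Applying (8) and (9) with $i=j$ gives $e_r(j)>\eta\tau$, and so $j\ge a_{r+1}$. Since $m_{r+1}\le2m_r$, we also have $e_{r+1}(j)\le2\tau<B$. Inequality (9) therefore applies to $j$ in row $r+1$, and it yields

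$$
(\rho-1)\tau_{k_{r+1}}\le\alpha_j+4\tau\le8\Lambda\tau.
$$

Thus $k_r-k_{r+1}\le\log_\rho(8\Lambda/(\rho-1))$.

By Lemma 2 and $h_0\le c_0$, every $h_r$ is at most some $\bar h=O(\log 2\Lambda)$. If $u^*=w$, then $s_p=8$. If $u^*<w$, the failure of (10) at $u^*+1$ gives $2^{w-u^*-1}<16\bar h^2$, so $s_p<256\bar h^2$. If $b<0$, then $s_p\le c_3$. $\square$

*Proof of Corollary 1.* Choose an integer $K$ with $\alpha_{Ki}\le\alpha_i/2$ for all $i$, and set $i^+=Ki$. If $t\ge Ki$, then $n_{Ki}(t)\ge n_i(t)/(2K)$, so $\bar\gamma_{Ki}(t,x)\le\sqrt2K\bar\gamma_i(t,x)$. If $t<Ki$, then $\bar\gamma_i(t,x)\ge\kappa_2/\sqrt K$. Proposition 1 therefore applies and gives $s_p=O(1)$. Take $i=\lceil T^{1/(2\beta+2)}\rceil$ in (6). For large $T$ we have $m_p\le i$, and the excess risk is $O(i^{-\beta}+i/\sqrt T)$. $\square$

## 3 Fast rates for model selection

Under stronger concentration, Theorem 2 of [1] gives an oracle inequality with the penalty

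$$
40s\,\gamma_i(T/s)+10s\,\kappa_2\frac{m+\log s}{n_i(T/s)}. \tag{11}
$$

Here $s$ both divides the budget and multiplies the penalty. We remove the multiplier and replace the divisor by a sequence that satisfies (7).

### 3.1 Assumptions

We replace Assumption C by the concentration condition used for (11). We also charge for the empirical risk evaluations that comparisons require.

**Assumption E.** Each $\mathcal F_i$ contains a risk minimizer $f_i^*$. Let $\widehat R$ be the empirical risk on $n_i(t)$ samples. For every $\epsilon>0$, each of the quantities

$$
\sup_{f\in\mathcal F_i}\big[R(f)-R_i^*-2(\widehat R(f)-\widehat R(f_i^*))\big],
\qquad
\sup_{f\in\mathcal F_i}\big[\widehat R(f)-\widehat R(f_i^*)-2(R(f)-R_i^*)\big]
$$

exceeds $\gamma_i(t)+\kappa_2\epsilon$ with probability at most $\kappa_1e^{-n_i(t)\epsilon}$. Evaluating $\widehat R$ at a member of $\mathcal F_i$ costs at most $t$.

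Throughout this section, including in Assumption D, we use

$$
\bar\gamma_i(t,x)=\gamma_i(t)+\kappa_2x/n_i(t).
$$

### 3.2 Algorithm and oracle inequality

Build the table of Section 2.3 with $\rho=2$, $\tau_k=B2^{1-k}$ and $\eta=1/214$. Give cell $(r,k)$ the *tolerance* $\sigma_{r,k}=\tau_k$ if $k\ge1$, and $\sigma_{r,0}=e_r(1)$. Cells without samples are skipped.

A *tournament with threshold* $\Theta$ processes a list of cells in nondecreasing order of class. The function of the first cell is the initial incumbent. A later cell $(r,k)$ displaces the incumbent $g$ if, on that cell's samples,

$$
\widehat R(g)-\widehat R(f_{r,k})>\Theta\sigma_{r,k}.
$$

> **Algorithm 2.** Run Algorithm 1 with three changes.
>
> 1. Set $b=p-w-5$.
> 2. In each scan, run a tournament with threshold $42$. The winner is the cell of the last incumbent.
> 3. Output the last incumbent of a tournament with threshold $8$ over all trained cells, or any member of $\mathcal F_1$ if there are none.

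**Theorem 2.** *Under Assumptions A, B and E, Algorithm 2 costs at most $2^p$. There are random variables $s_p$ with $1\le s_p\le64c_0p$ such that, with probability at least $1-2\kappa_1e^{-m}$, for all $T=2^p$,*

$$
R(f_p)\le\inf_i\left\{R_i^*+214\left(\gamma_i\Big(\frac T{s_p}\Big)+\frac{\kappa_2m_p}{n_i(T/s_p)}\right)\right\}.
$$

*If Assumption D also holds, then $(s_p)$ satisfies (7), with $C$ depending only on $D$ and $B/\kappa_2$.*

For penalties proportional to $1/t$, the bound (11) loses a factor of order $\log^2T$. Theorem 2 loses $O(\log T)$ at worst and a constant at most budgets.

### 3.3 Proof of Theorem 2

The following lemma is proved in Appendix B.

**Lemma 4.** *With probability at least $1-2\kappa_1e^{-m}$, every tournament with $\Theta\ge8$ has the following properties at each of its cells. Let $j$ be the class of the cell and $\sigma$ its tolerance.*

*(a) Once the cell has been processed, the incumbent always has risk at most $R_j^*+(2\Theta+3)\sigma$.*

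*(b) If the cell displaces $g$, then $R(g)>R_j^*+\frac12(\Theta-\frac32)\sigma$.*

Work on this event. For the analysis, define $U_{r,k}=R^*_{j_{r,k}}+19\sigma_{r,k}$. By Lemma 4(a) with $\Theta=8$, the risk $R(f_p)$ is at most the value of $U$ at any trained cell.

Consider the complete scan of row $r$, and let $j=j_{r,k_r}$. We claim that

$$
R_j^*+20\tau_{k_r}\le R^*_{j_{r,k}}+107\tau_k\qquad\text{for }1\le k\le l_r.
$$

If $k>k_r$, the winner displaced an incumbent $g$ after cell $k$ was processed. Lemma 4 then gives $R_j^*+20\tau_{k_r}\le R(g)\le R^*_{j_{r,k}}+87\tau_k$. If $k\le k_r$, then $R_j^*\le R(f_{r,k_r})\le R^*_{j_{r,k}}+87\tau_k$ and $\tau_{k_r}\le\tau_k$. This proves the claim.

Taking $k=\operatorname{lev}_r(i)$ gives the analogue of (9):

$$
U_{r,k_r}+\tau_{k_r}\le R_i^*+214e_r(i)\qquad\text{if }i\ge a_r\text{ and }e_r(i)\le B. \tag{12}
$$

A scan with window at least $h_r$ again reproduces the complete scan, because no displacement occurs after the winner. Define $u^*$ by (10) and put $s_p=32W2^{-u^*}$, with $s_p=32W$ if $b<0$. For $r=b+u^*$, the three cases of Section 2.5.1 become the following.

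- A class $i$ discarded in row $r'<r$ has $214e_{r'}(i)\le\tau_{k_{r'}}$, so (12) gives $U_{r',k_{r'}}\le R_i^*$.
- A class $i\ge a_r$ with $e_r(i)\le B$ is covered directly by (12).
- If $e_r(i)>B$, then $U_{r,0}\le B+19e_r(1)\le20e_r(i)$.

This proves the oracle inequality. Each trained cell needs one call to $\mathcal A$ and at most two further evaluations, so the cost is at most $21W2^b<2^p$. The proof of Lemma 2 uses only (3), (4), Assumption D and $\eta\tau_0\le B\le\tau_1$, all of which still hold. The count in Section 2.5.1 therefore applies to $s_p/4$. $\square$

## 4 Lower bounds

### 4.1 Problem setting

We use a variable selection problem with features arranged in groups. A sample has a uniform label $Y\in\{\pm1\}$ and features $X_{g,v}\in\{\pm1\}$, where $g\ge1$ and $1\le v\le2^g$. The errors $\mathbf 1\{X_{g,v}\ne Y\}$ are independent of one another and of $Y$. The class $\mathcal F_i$ consists of the classifiers $X\mapsto X_{g,v}$ with $g\le i$, and the loss is the zero-one loss.

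Features are read a group at a time, and reading group $g$ of one sample costs $2^g$. All other computation is free. Empirical risk minimization over $\mathcal F_i$ can use $n_i(t)=\lfloor t/2^{i+1}\rfloor$ samples. Hoeffding's inequality and a union bound show that Assumptions A–D hold with

$$
\gamma_i(t)=\sqrt{i/n_i(t)},\qquad \kappa_1=2,\qquad\kappa_2=\sqrt2,\qquad B=1,\qquad D=3.
$$

A *procedure* specifies, for each $p$, an adaptive randomized rule that spends at most $2^p$ and outputs $f_p\in\bigcup_i\mathcal F_i$. The runs for different $p$ may be coupled arbitrarily. Given $K\ge1$ and $N$, define its overhead as

$$
\underline s_p=\inf\Big\{L\ge1:\ R(f_p)\le\inf_i\big[R_i^*+K\bar\gamma_i(2^p/L,N)\big]\Big\}.
$$

This allows any constant in front of the penalty, and a confidence parameter as large as $N$. For Algorithm 1, inequality (6) implies $\underline s_p\le s_p$ whenever $K\ge1+\lambda$ and $m_p\le N$.

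### 4.2 Main result

**Theorem 3.** *For every $K\ge1$ there are $c>0$ and $N_0$ such that the following hold for every $N\ge N_0$ and every procedure.*

*(a) For each $L\in[1,cN]$ there is a distribution under which, with probability at least $3/4$,*

$$
\#\{p\le N:\underline s_p>L\}\ge cN/L.
$$

*(b) There is a distribution under which*

$$
\mathbb E\Big[\frac1N\sum_{p\le N}\min\{\underline s_p,N\}\Big]\ge c\log N.
$$

Part (a) shows that (7) is sharp over its whole range. For $K\ge1+\lambda$, Theorem 1 with $m=\log N$ bounds the expectation in part (b) by $C(1+\log N)+4$. The optimal mean overhead over dyadic budgets up to $T=2^N$ is therefore of order $\log\log T$.

### 4.3 Proof of Theorem 3

Throughout, $N$ is sufficiently large in terms of $K$. Let $A$ be the least power of two greater than $6912K^2$.

A *spike* is a pair $(g,\phi)$ with $N/8\le g\le N/4$ and $\phi\ge2^{N/2}$. To plant it, choose a feature of group $g$ uniformly at random and give it error probability $\frac12-\Delta$, where

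$$
\Delta^2=\frac{g2^g}{12\phi}.
$$

For large $N$ we have $\Delta<1/2$. Features that are not chosen have error probability $1/2$. A list of spikes $(g_q,\phi_q)$ is *admissible* if $g_{q+1}>g_q$ and $\Delta_{q+1}\ge2\Delta_q$ for all $q$.

Write $\mathbb P$ for probability when the whole list is planted, and $\mathbb P_q$ when only the spikes before the $q$th are planted. Both include the random choice of features. Let $S_g$ be the amount that the run with budget $2^p$ spends on group $g$. The next lemma is proved in Appendix C.

**Lemma 5.** *Let $\varepsilon_N=2N2^{-N/32}$. For every admissible list, every index $q$ in it and every $p$,*

$$
\mathbb P\Big(\underline s_p\ge\frac{2^p}{A\phi_q}\Big)\ge
\mathbb P_q\big(S_{g_{q'}}\le\phi_{q'}\text{ for all }q'\ge q\big)-\varepsilon_N.
$$

In both parts we draw an admissible list at random and prove the bound on average. Some fixed distribution then attains it.

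*Part (a).* Round $L$ up to a power of two, which only affects $c$. Put $H=64AL$ and $Q=\lfloor N/(16H)\rfloor$. For small enough $c$ we have $Q\ge N/(32H)$. For $q\le Q$, let $\phi_q=2^{\lceil N/2\rceil+q}$, and draw $g_q$ independently and uniformly from

$$
\lceil N/8\rceil+2(q-1)H+\{1,\dots,H\}.
$$

The list is admissible because $g_{q+1}\ge g_q+3$. Define $p_q$ by $2^{p_q}=2AL\phi_q$. These integers are distinct and at most $N$.

Under $\mathbb P_q$, the run with budget $2^{p_q}$ is independent of $g_{q'}$ for $q'\ge q$. At most $2^{p_q}/\phi_{q'}$ groups have $S_g>\phi_{q'}$. Averaging over the list, we obtain

$$
\mathbb P_q\big(S_{g_{q'}}>\phi_{q'}\text{ for some }q'\ge q\big)
\le\sum_{q'\ge q}\frac{2AL\,2^{q-q'}}H\le\frac1{16}.
$$

Lemma 5 now gives $\mathbb P(\underline s_{p_q}<2L)\le1/8$. By Markov's inequality, with probability at least $3/4$, at least $Q/2$ of the indices $q$ have $\underline s_{p_q}\ge2L$.

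*Part (b).* Put $G=\lfloor\frac14\log_2N\rfloor$, $M=\lfloor\sqrt N\rfloor$ and $Q=\lfloor N/(128G)\rfloor$. For $q\le Q$, draw independent variables $\xi_q$ and $J_q$. Here $\xi_q$ is uniform on $\{1,\dots,2G\}$, and $\mathbb P(J_q=h)$ is proportional to $1/(h(h+1))$ on $\{1,\dots,M\}$. Set

$$
g_0=\lceil N/8\rceil,\qquad g_q=g_{q-1}+4G+J_q,\qquad \phi_q=2^{\lceil N/2\rceil+2Gq+\xi_q},
$$

and keep the spikes with $g_q\le N/4$. The list is admissible because $g_{q+1}-g_q\ge4G+1$ and $\phi_{q+1}/\phi_q\le2^{4G-1}$.

Fix $q\le Q$ and $p=\lceil N/2\rceil+2Gq+y$, where $G<y\le2G$. There are $QG\ge N/256$ such values of $p$, all at most $N$. It suffices to show that each satisfies $\mathbb E\min\{\underline s_p,N\}=\Omega(G)$.

We have $\mathbb EJ_q\le2\log(M+1)\le4G$, and so $\mathbb E(g_Q-g_0)\le N/16$. By Markov's inequality, the event $g_{q-1}+4G+M\le N/4$ has probability at least $1/3$. Condition on values of the first $q-1$ pairs for which it occurs. Spike $q$ is then kept. Later spikes have $\phi_{q'}>2^p$, so their constraints in Lemma 5 hold automatically.

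For $1\le l\le G$, let $V_l$ be the number of groups with $S_g>2^{p-l}$ in the run under $\mathbb P_q$. Since $\sum_gS_g\le2^p$, we have $V_l\le2^l$ and $\sum_l2^{-l}(V_l+1)\le3$. The Cauchy–Schwarz inequality gives

$$
\sum_{l=1}^G\frac{2^l}{V_l+1}\ge\frac{G^2}3. \tag{13}
$$

This run is independent of $(J_q,\xi_q)$, and the mass function of $J_q$ is decreasing. Given the run, the event $S_{g_q}\le2^{p-l}$ therefore has probability at least

$$
\sum_{h>V_l}\mathbb P(J_q=h)\ge\frac1{V_l+1}-\frac1{M+1}\ge\frac1{2(V_l+1)}.
$$

For each $l\le G$, the event $\phi_q=2^{p-l}$ has probability $1/(2G)$. By Lemma 5 and (13), the conditional expectation of $\min\{\underline s_p,N\}$ is at least

$$
\sum_{l=1}^G\frac1{2G}\cdot\frac{2^l}A\Big(\mathbb E_q\frac1{2(V_l+1)}-\varepsilon_N\Big)\ge\frac G{12A}-o(1).
$$

Removing the conditioning loses at most a factor of three. $\square$

## 5 Discussion

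For nested hierarchies that satisfy the doubling condition, the $k$th largest overhead among the dyadic budgets up to $T$ can be held to $O((\log T)/k)$, and no procedure improves on this order in general. The logarithmic overhead of [1] is thus the right worst case, but any one distribution forces it at only a bounded number of these budgets.

We have kept the additive $\log\log T$ in the confidence parameter of (1). It affects only constants when $m$ or $n_i\gamma_i^2$ is at least of that order, and we do not know whether it can be removed at most budgets. We have also not optimized the numerical constants. Finally, the extension to data-dependent penalties, raised in [1], is not addressed here.

## Appendix A. Proof of Lemma 3

For $y\in\mathbb R^w$, define

$$
\Phi(y)=\min_{\theta\in\mathbb R}\Big\{\theta+\sum_{v=1}^w\frac{e^{v(y_v-\theta)}}v\Big\}.
$$

At $y=y^b$ the minimizer is $\theta_b$. Since $\pi_u^b\le1$, we have $y_u^b\le\theta_b\le\Phi(y^b)$. Also $y^0=0$, and the choice $\theta=\log2$ gives $\Phi(0)\le2\log2<2$. It therefore suffices to prove that

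$$
\Phi(y^r)-\Phi(y^{r-1})\le3h_r/W\qquad\text{for all }r\ge1.
$$

If all the $\mu_{v,r}$ vanish, the left side is zero. Otherwise let $u$ be the least index with $\mu_{u,r}=1$. Evaluate the expression that defines $\Phi(y^r)$ at $\theta_{r-1}$. Since $v2^{-v}\le\frac12$ and $e^z-1\le\frac43z$ on $[0,\frac12]$, we get

$$
\Phi(y^r)-\Phi(y^{r-1})
\le\sum_{v\ge u}\pi_v^{r-1}\,\frac{e^{v2^{-v}}-1}v
\le\frac43\sum_{v\ge u}2^{-v}\pi_v^{r-1}.
$$

We compare these weights with those at time $r-u$, when the window was chosen. Every coordinate of $y^b$ is nondecreasing in $b$, and hence so is $\theta_b$. Moreover, $y_v^{r-1}-y_v^{r-u}\le(u-1)2^{-v}$. For $v\ge u$ it follows that

$$
\pi_v^{r-1}\le e^{v(v-1)2^{-v}}\pi_v^{r-u}\le e^{3/4}\pi_v^{r-u}.
$$

Since $\frac43e^{3/4}<3$, the increase in $\Phi$ is at most $3H_u^{r-u}/W$. This is less than $3h_r/W$ because $\mu_{u,r}=1$. $\square$

## Appendix B. Proof of Lemma 4

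Apply Assumption E to each cell $(r,k)$ with $\epsilon=m_r/n_j(2^r)$, where $j=j_{r,k}$. The union bound in Lemma 1 shows that, with the stated probability, both suprema are at most $e_r(j)\le\sigma$ in every cell.

Let $\hat f$ be the function of a cell. The first supremum and Assumption B(c) give

$$
-\sigma/2\le\widehat R(\hat f)-\widehat R(f_j^*)\le\sigma,
\qquad R(\hat f)\le R_j^*+3\sigma.
$$

Consequently, every $g\in\mathcal F_j$ satisfies

$$
\tfrac12\big(R(g)-R_j^*\big)-\tfrac32\sigma
\le\widehat R(g)-\widehat R(\hat f)
\le2\big(R(g)-R_j^*\big)+\tfrac32\sigma. \tag{14}
$$

This applies to the incumbent, since cells are processed in nondecreasing order of class.

If the incumbent $g$ is displaced, the right inequality in (14) gives (b). As $\Theta\ge8$, it also gives $R(g)>R_j^*+3\sigma\ge R(\hat f)$. The risk of the incumbent therefore never increases.

If $g$ is kept, the left inequality in (14) gives $R(g)\le R_j^*+(2\Theta+3)\sigma$. If the cell's function becomes the incumbent, its risk is at most $R_j^*+3\sigma$. Together with monotonicity, these bounds prove (a). $\square$

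## Appendix C. Proof of Lemma 5

By independence, we may supply the error vectors of each group from a separate i.i.d. sequence, using one entry for each new reading of that group. For a spike $(g,\phi)$ with index at least $q$, let $Z_g$ consist of the first $\nu=\lfloor\phi/2^g\rfloor$ entries of its sequence.

Let $\mathcal L_v$ be the likelihood ratio of $Z_g$ when feature $v$ is chosen, relative to the law with no spike in the group. Under the latter law, the $\mathcal L_v$ are independent, have mean one, and satisfy

$$
\mathbb E\mathcal L_v^2=(1+4\Delta^2)^\nu\le e^{g/3}\le2^{g/2}.
$$

This has two consequences. First, the total variation distance between the laws of $Z_g$ with and without the spike is at most

$$
\mathbb E\Big|2^{-g}\sum_v\mathcal L_v-1\Big|\le2^{-g/4}.
$$

Second, any guess of the chosen feature that is based on $Z_g$ and independent information is correct with probability at most

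$$
2^{-g}\,\mathbb E\max_v\mathcal L_v\le2^{-g}\Big(\sum_v\mathbb E\mathcal L_v^2\Big)^{1/2}\le2^{-g/4}.
$$

Let $E$ be the event that $S_{g_{q'}}\le\phi_{q'}$ for all $q'\ge q$. Stop the run just before any reading that would violate $E$. The stopped run sees these groups only through the $Z_g$. It determines whether $E$ occurs, and on $E$ it determines the output. There are at most $N$ spikes, each with $g\ge N/8$. The first consequence therefore gives

$$
\mathbb P(E)\ge\mathbb P_q(E)-N2^{-N/32}.
$$

By the second, the probability that $E$ occurs and the output is the feature of a spike $q'\ge q$ is at most $N2^{-N/32}$. By admissibility, every other output has risk at least $\frac12-\Delta_q/2$. Hence

$$
\mathbb P\big(R(f_p)\ge\tfrac12-\Delta_q/2\big)\ge\mathbb P_q(E)-\varepsilon_N. \tag{15}
$$

Now put $g=g_q$ and $t=A\phi_q$. We have $R_g^*=\frac12-\Delta_q$, $n_g(t)\ge t/2^{g+2}$ and $N\le8g$. Therefore

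$$
K\bar\gamma_g(t,N)\le12K\sqrt{g2^g/t}=12K\sqrt{12/A}\;\Delta_q<\Delta_q/2.
$$

On the event in (15), the inequality that defines $\underline s_p$ thus fails for every $L\le2^p/(A\phi_q)$. $\square$
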